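# Sharp minimax constants for the mean function of longitudinal data with frailty-driven observation times and dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

When a latent frailty drives both visit times and outcomes, weighting subjects equally has been reported to estimate the marginal mean function at the rate $n^{-2p/(2p+1)}$. That conclusion can fail if subjects may have no visits. We give conditions under which the rate is attainable and find its exact constant. The conditional mean ranges over a Sobolev class with values in a Hilbert space of functions of the frailty, and the outcomes obey a conditional second moment bound. Dropout may depend on the frailty, provided some subjects complete follow-up. Under a denseness condition and a polynomial bound on the cost of balancing the frailty, the minimax integrated squared error is asymptotic to a Pinsker-type expression. It is attained by weights that vary with time and frequency, even when no unbiased weight exists.

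For Poisson visits with a known minimum follow-up, and conditional means that are polynomial or entire of small enough order in the frailty, the bound is attained under moment and support conditions without knowing the baseline intensity or the law of frailty and dropout. For Poisson visits with a bounded frailty having a density and independent dropout, a class of entire functions of order $1/\beta$ has minimax exponent $2\min(p,\beta)/\{2\min(p,\beta)+1\}$.

**Keywords:** balancing weights; functional data analysis; informative dropout; informative observation times; Pinsker constant

## 1 | INTRODUCTION

Participants in longitudinal studies often choose how frequently they are measured, and the choice can reflect their health. In the Parkinson's disease cohort analyzed by Weaver et al. (2023), for example, patients with milder symptoms reported more often. A curve fitted to the pooled measurements then overrepresents frequent visitors. Shared frailty models describe this dependence through a latent variable that affects both visits and outcomes (Sun et al., 2007; Liang et al., 2009; Cai et al., 2012).

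With noninformative visits, the theory of nonparametric mean estimation is well developed (Cai and Yuan, 2011; Zhang and Wang, 2016; Xiao, 2020). Patilea and Saidi (2026) recently obtained rate-optimal bounds with explicit constants for several weighting schemes, including equal weight per observation (OBS) and per subject (SUBJ). Sang et al. (2022) allow informative visits whose intensity is explained by observed variables.

The closest work is Weaver et al. (2023), who consider Poisson visits with a latent frailty $Z$ and independent censoring. Their Theorem 1 states that penalized splines with SUBJ weights estimate $\mu(t)=\mathbb E\mu^*(t,Z)$ at the rate $n^{-2p/(2p+1)}$ of Stone (1982). They leave informative dropout open.

That theorem needs an additional hypothesis. With $m_i$ visits, the SUBJ weight satisfies $w_im_i=1(m_i\ge1)$, whereas their derivation uses $w_im_i=1$. Without censoring, their Equation (4) therefore gives the limit $\mathbb E\{\mu^*(t,Z)\mid m\ge1\}$, which generally differs from $\mu(t)$. Their assumptions also permit $Z$ to be uniform on $\{0,1\}$, in which case $\mu^*(\cdot,0)$ changes $\mu$ without changing the data. The difficulty caused by empty clusters is known for scalar targets (McGee et al., 2020). Greenshtein and Ritov (2026, Example 8) study consistency in a scalar Poisson version.

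In this paper we recover the rate for the marginal mean and sharpen it to an exact constant. We call the dependence of $\mu^*$ on $Z$ the *link*.

1. Theorem 1 gives the asymptotic minimax risk over a Sobolev class with a second moment bound, under denseness and balancing conditions. Dropout and visit counts may depend on the frailty in an otherwise arbitrary way.
2. Theorem 2 attains the bound for Poisson visits with polynomial or suitable entire links. The baseline intensity and the joint law of frailty and dropout are unknown, subject to moment, support and follow-up conditions.
3. Theorem 3 shows, for a bounded frailty with a density and independent dropout, that the restriction on entire links has the right threshold.

The key point is that unbiased weights are unnecessary. Accurate balance is expensive, but only the few lowest frequencies require it. To our knowledge, no sharp constant was previously available for this model.

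The argument builds on several existing ideas. Sharp constants originate with Pinsker (1980); see Nussbaum (1985) and Efromovich (1996) for regression, and Belitser and Levit (1995) for the van Trees approach. Trading imbalance against variance follows Donoho (1994), Zubizarreta (2015) and Hirshberg and Wager (2021). Polynomial weights and duality for Poisson mixtures appear in Wu and Yang (2019) and Polyanskiy and Wu (2019). Assigning different accuracies to different resolutions resembles multilevel Monte Carlo (Heinrich, 1998).

## 2 | METHODS

### 2.1 | Model specification

The $n$ subjects are independent and identically distributed. A generic subject has an unobserved frailty $Z\ge0$, a censoring time $C\in(0,1]$ and $m\ge0$ visits. The pair $W=(m,C)$ is recorded even if $m=0$. Given $(Z,W)$, the visit times $T=(T_1,\dots,T_m)$, listed in random order, are independent with density $\lambda_0/\Lambda_0(C)$ on $[0,C]$, where $\Lambda_0(t)=\int_0^t\lambda_0$.

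The *design* consists of $\lambda_0$ and the law of $(Z,W)$. It is a *Poisson design* if $m$ given $(Z,C)$ is Poisson with mean $Z\Lambda_0(C)$. Weaver et al. (2023) treat Poisson designs with $C$ independent of $Z$.

The outcomes are
$$Y_l=\mu^*(T_l,Z)+X(T_l)+e_l,\qquad l=1,\dots,m.\tag{1}$$
Given $(Z,W)$, the process $X$ has mean zero and is independent of $T$. Given $(Z,W,X,T)$, the errors $e_l$ have mean zero and are uncorrelated. The target is $\mu(t)=\mathbb E\mu^*(t,Z)$.

Let $F(t)=\mu^*(t,\cdot)$ take values in a separable Hilbert space $\mathcal H$ of functions of $Z$. Fix an integer $p\ge1$, constants $R,R_0>0$ and a function $v$. The class $\mathcal P$ contains all outcome laws of the form (1) with
$$\int_0^1\|F^{(p)}\|_{\mathcal H}^2\le R^2,\qquad \int_0^1\|F\|_{\mathcal H}^2\le R_0^2,\qquad \mathbb E(Y_l^2\mid W,T)\le v(m).\tag{2}$$

Our main examples are spaces of series $f(z)=\sum_{k\ge0}c_kx_kz^k$, normed by the $\ell^2$ norm $|x|$.

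- Taking $c_k=1(k\le d)$ gives the polynomials of degree at most $d$.
- Taking $c_k=(k!)^{-\beta}$ gives a space $\mathcal H_\beta$ that contains every entire function of order less than $1/\beta$.

The *unrestricted* link space has squared norm $\mathbb E\{(1+Z)f(Z)^2\}$.

### 2.2 | Estimation of mean function

Define the measure $\nu$ by $\nu(g)=\mathbb E\{mg/\Lambda_0(C)\}$. Then
$$\mathbb E\sum_{l=1}^m g(Z,W,T_l)=\int_0^1\nu\{1(C\ge t)g(Z,W,t)\}\lambda_0(t)\,dt.\tag{3}$$
A *weight* is a function $w(W)$, possibly negative. Its cost and imbalance are
$$\|w\|_v^2=\nu(vw^2),\qquad b(w)=\sup_{\|f\|_{\mathcal H}\le1}|\nu(wf)-\mathbb Ef(Z)|.$$

We first form weighted bin averages. Put $M=2^{\lceil\log\log n\rceil}$ and $L=\lceil\log n\log\log n\rceil$. For $a=1,\dots,M$, let
$$I_a=\Big(\frac{a-1}M,\frac aM\Big],\qquad G_a=\{C\ge a/M,\ 1\le m\le L\},\qquad r_a=\nu(G_a).$$
A *cell* is a set $\{m=s,\ a/M\le C<(a+1)/M\}$ with $1\le s\le L$ and $1\le a\le M$. Let $\mathcal W_a$ consist of the weights that are constant on cells and vanish outside $G_a$.

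Split $I_a$ into $\lceil\sqrt n/M\rceil$ equal bins. Let $N_B$ count the visits in bin $B$ made by subjects in $G_a$. For $w\in\mathcal W_a$, set
$$\tilde\mu_{a,w}(t)=\frac{r_a}{N_B}\sum_{i,l:\,T_{il}\in B}w(W_i)Y_{il},\qquad t\in B,$$
with $0/0=0$.

Next, let $\phi_j$ be the orthonormal eigenfunctions of $(-1)^p\phi^{(2p)}=\omega^{2p}\phi$ on $[0,1]$, with derivatives of orders $p,\dots,2p-1$ vanishing at both ends. They form a basis, $\omega_1=\dots=\omega_p=0<\omega_{p+1}$, $\omega_j\sim\pi j$, and
$$\int_0^1(g^{(p)})^2=\sum_j\omega_j^{2p}\langle g,\phi_j\rangle^2\tag{4}$$
for all $g$ in the Sobolev space of order $p$ (Utreras, 1983; Nussbaum, 1985). Let $\phi_{aj}$ be this basis rescaled to be orthonormal on $I_a$.

For $\kappa>0$, put $\delta_j=\kappa\max\{(M\omega_j)^p,1/\log n\}$ and choose
$$w_{aj}\in\arg\min\{\|w\|_v^2:\ w\in\mathcal W_a,\ b(w)\le\delta_j\}.\tag{5}$$
The estimator $\hat\mu$ is
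$$\sum_{a,j}\langle\tilde\mu_{a,w_{aj}},\phi_{aj}\rangle\phi_{aj},\tag{6}$$
clipped to $[-\log n,\log n]$. The sum is finite because we take $w_{aj}=0$ once $\delta_j\ge b(0)$.

### 2.3 | Estimation of the weights

Program (5) involves the design. Suppose now that the design is Poisson but unknown, that $\mathcal H$ is one of the series spaces, and that $C\ge\tau$ for a known $\tau>0$. Fix the scale of $Z$ by $\Lambda_0(\tau)=1$. Let $N$ count a subject's visits in $[0,\tau]$, and write $(N)_k$ for the falling factorial.

For a cell $S=\{m=s,\ C\in D_S\}$, define the observable vectors
$$A_S=\big(c_k\,1(m=s+k,\ C\in D_S)\,(N)_{k+1}\big)_{k\ge0},\qquad A_0=\big(c_k(N)_k\big)_{k\ge0}.$$
As shown in Section D, $b(w)=|\sum_Sw_S\mathbb EA_S-\mathbb EA_0|$, where $w_S$ is the value of $w$ on $S$.

Reserve $n_0=\lceil n/\log n\rceil$ pilot subjects. Estimate $\mathbb EA_S$ and $\mathbb EA_0$ by geometric medians of $O(\log n)$ group means, denoted $\hat A_S$ and $\hat A_0$. For any square integrable Hilbert-valued $A$, this estimator has squared error $O(\mathbb E|A|^2\log n/n_0)$ with probability at least $1-n^{-3}$, with a universal constant (Minsker, 2015).

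Let $\hat\nu_S$ be the positive part of the zeroth coordinate of $\hat A_S$. Put $\varepsilon_n=n^{-1/2+\chi}$, with $\chi$ specified in Theorem 2, and
$$\hat s(w)^2=\sum_Sv_Sw_S^2(\hat\nu_S+\varepsilon_n^2),\qquad \hat b(w)=\Big|\sum_Sw_S\hat A_S-\hat A_0\Big|+\varepsilon_n\{1+\hat s(w)\}.$$
Solve (5) with $\hat s$ and $\hat b$ in place of $\|\cdot\|_v$ and $b$.

Let $\hat r_a=\sum_{S\subset G_a}\hat\nu_S$, and let $\hat\lambda_a$ be $M/\hat r_a$ times the pilot average of $1(G_a)\#\{l:T_l\in I_a\}$. Among the values $\kappa=k\,n^{-p/(2p+1)}/\log n$, $1\le k\le\log^2n$, select one minimizing
$$R^2\kappa^2+n^{-1}\sum_{a,j}\hat s(w_{aj})^2/\hat\lambda_a.\tag{7}$$
Finally, compute the clipped version of (6) from the remaining subjects, using $\hat r_a$. Call the result $\hat\mu_{\rm est}$, and set it to zero if a program is infeasible or a pilot denominator vanishes.

## 3 | THEORETICAL PROPERTIES

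### 3.1 | Notation

Write $\|\cdot\|_2$ for the $L^2$ norm in time, and $\lesssim$ for an inequality up to a constant. Constants, denoted $K$, may depend on the design and on $\mathcal P$, but not on the member of $\mathcal P$. For a fixed design, let
$$\mathcal R_n=\inf_{\check\mu}\sup_{\mathcal P}\mathbb E\|\check\mu-\mu\|_2^2,$$
where the infimum is over all estimators, including those that use the design. Define
$$V_t(\delta)=\inf\{\|w\|_v^2:\ b(w)\le\delta,\ w=0\text{ on }\{C<t\}\},$$
with $\inf\emptyset=\infty$, and
$$J=\int_0^1\!\!\int_0^\infty\frac{V_t(u^p)}{\lambda_0(t)}\,du\,dt,\qquad \Pi(J)=(2p+1)R^{2/(2p+1)}\Big(\frac J{2p\pi}\Big)^{2p/(2p+1)}.$$

### 3.2 | Asymptotic minimax risk

**Assumption 1.** The function $\lambda_0$ is positive and continuous on $[0,1]$, and $\mathbb P(C=1,m\ge1)>0$.

**Assumption 2.** We have $\inf v>0$ and $\nu(v)<\infty$. The space $\mathcal H$ contains the constants, and $\mathbb Ef^2+\nu(f^2)\lesssim\|f\|_{\mathcal H}^2$.

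**Assumption 3.** The subspace $\mathcal H_0$ of those $f$ for which $\mathbb E(f^2\mid W)/v(m)$ is bounded is dense in $\mathcal H$.

**Assumption 4($\gamma$).** For every small $\delta>0$, some weight $w_\delta^\circ$ supported on $\{C=1,\ m\le K\log(1/\delta)\}$ has $b(w_\delta^\circ)\le\delta$ and $\|w_\delta^\circ\|_v^2\le\delta^{-\gamma}$.

Assumption 3 is used only for the lower bound. It holds whenever bounded functions are dense in $\mathcal H$, which covers the unrestricted space and the series spaces with bounded $Z$. Assumption 4 allows the cost of balance to diverge as the tolerance tends to zero.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, $\liminf n^{2p/(2p+1)}\mathcal R_n\ge\Pi(J)$, including when $J=\infty$. This remains true if $\mathcal P$ is restricted to $X=0$ and Gaussian errors.*

*(b) Under Assumption 4($\gamma$) with $0<\gamma<1/p$, we have $0<J<\infty$. With $\kappa=\{J/(2p\pi nR^2)\}^{p/(2p+1)}$,*
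$$\limsup n^{2p/(2p+1)}\sup_{\mathcal P}\mathbb E\|\hat\mu-\mu\|_2^2\le\Pi(J).$$

*When both sets of conditions hold, $\mathcal R_n\sim\Pi(J)\,n^{-2p/(2p+1)}$.*

The proof is in Sections B and C of the Supporting Information. The exponent in Assumption 4 is close to necessary. By part (a), the rate requires $J<\infty$, and monotonicity then forces $V_t(\delta)=o(\delta^{-1/p})$ for every $t<1$.

The theorem also gives the sharp constant when every subject is seen, which is the setting where $w_im_i=1$. Suppose that $m\ge1$ has a finite exponential moment and that $C$ is independent of $Z$. The weight
$$\frac{\Lambda_0(1)\,1\{C=1,\ m\le K\log(1/\delta)\}}{m\,\mathbb P(C=1)}$$
then verifies Assumption 4 for every $\gamma>0$, with no further restriction on the link.

Even in that setting, SUBJ weights do not give the optimal constant in (6). Take $C=1$, $\lambda_0=1$, $v=\sigma^2$, $\mathcal H=L^2(\mathbb P_Z)$, and $m\ge1$ bounded. The shrunken SUBJ weight $(1-\delta)/m$ has imbalance $\delta$ and cost $\sigma^2(1-\delta)^2\mathbb E(1/m)$. These costs yield Pinsker's classical constant with variance $\sigma^2\mathbb E(1/m)$. Now consider
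$$mw=1-\{\delta^2-x^2\operatorname{var}\mathbb E(m\mid Z)\}^{1/2}+x(m-\mathbb Em).$$
This weight has the same imbalance. The derivative of its cost at $x=0$ is $2\sigma^2(1-\delta)\{1-\mathbb Em\,\mathbb E(1/m)\}$, which is negative for $0<\delta<1$ unless $m$ is constant. The minimax constant is therefore strictly smaller whenever $m$ is not constant.

### 3.3 | Asymptotic properties with estimated weights

**Assumption 5.** The design is Poisson, $C\ge\tau$, $\Lambda_0(\tau)=1$, and $v(m)\le e^{K(m+1)}$. In addition, one of the following holds.

(a) $\mathcal H$ consists of the polynomials of degree at most $d$, $\mathbb EZ^{2d+1}<\infty$, and the law of $Z$ given $C=1$ has at least $d+1$ positive support points.

(b) $\mathcal H=\mathcal H_\beta$, and the law of $Z$ given $C=1$ has a nonzero absolutely continuous part. Either $Z$ is bounded and $\beta>p$, or $Z$ has a finite exponential moment and $\beta>4p+3$.

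Case (a) allows gamma and lognormal frailties and contains the linear link simulated by Weaver et al. (2023). Neither case requires $\mathbb P(C=1\mid Z)$ to be bounded away from zero.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 5 hold. Then Assumption 4($\gamma$) holds for some $\gamma\in(0,1/p)$ that depends only on $p$, $\beta$ and the applicable case of Assumption 5. If $0<2\chi<(1-p\gamma)/(2p+1)$, then*
$$\limsup n^{2p/(2p+1)}\sup_{\mathcal P}\mathbb E\|\hat\mu_{\rm est}-\mu\|_2^2\le\Pi(J)<\infty.$$
*If Assumption 3 also holds, as it does for bounded $Z$, then the maximal risk of $\hat\mu_{\rm est}$ is $\{1+o(1)\}\mathcal R_n$.*

The proof is in Section D. Under these conditions, ignorance of the frailty law, the dropout mechanism and the baseline intensity has no first-order cost.

### 3.4 | The threshold for the link

**Theorem 3.** *Suppose that Assumption 1 holds, the design is Poisson, $C$ is independent of $Z$, and $v$ is a positive constant. Let $Z$ have a finite mean and a law with a nonzero absolutely continuous part.*

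*(a) If $Z$ is bounded and $\mathcal H=\mathcal H_\beta$ with $\beta>0$, then $V_t(\delta)=\delta^{-1/\beta+o(1)}$ as $\delta\to0$. Moreover,*
$$\mathcal R_n=\begin{cases}\{\Pi(J)+o(1)\}\,n^{-2p/(2p+1)}\ \text{ with }0<J<\infty,&\beta>p,\\[2pt] n^{-2\beta/(2\beta+1)+o(1)},&\beta\le p.\end{cases}$$

*(b) For the unrestricted link space, $\mathcal R_n\ge n^{-o(1)}$.*

*In (a) with $\beta<p$, and in (b), $J=\infty$.*

The proof is in Section E. In part (a), no weight of finite cost has zero imbalance, yet Stone's rate is attained without a logarithmic loss when $\beta>p$.

The lower bounds for $\beta\le p$ and for part (b) use a process $X$ whose conditional law depends on $Z$. When $J=\infty$, Theorem 1(a) excludes Stone's rate even for $X=0$. Thus no change of estimator can make Theorem 1 of Weaver et al. (2023) hold uniformly over unrestricted links.

## 4 | DISCUSSION

Under the conditions of Theorem 1, the frailty, the visit counts and the dropout mechanism affect the first-order minimax risk only through $J$. This integral can be finite although exact balance has infinite cost, which is why the usual nonparametric rate can survive subjects who are never seen.

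The results have limitations. Smoothness is imposed on the conditional mean, not only on $\mu$, and the constant refers to the second moment bound in (2). The estimator uses $p$, $R$, $v$ and $\mathcal H$. Theorem 2 is uniform over outcome laws for each fixed design, but is not claimed to be uniform over designs. The condition $\beta>4p+3$ for unbounded frailties is only sufficient. We have not studied covariance estimation or finite-sample performance.

## SUPPORTING INFORMATION

### A | Preliminaries

Write $\ell(f)=\mathbb Ef(Z)$ and
$$Q_t(f)=\nu\{1(C\ge t)\,\mathbb E(f\mid W)^2/v\}.$$
By Assumption 2, $|\nu(wf)|\lesssim\|w\|_v\|f\|_{\mathcal H}$. Hence $b$ is Lipschitz, and $\ell$ and $Q_t$ are continuous. Sobolev interpolation shows that $\sup_t\|F(t)\|_{\mathcal H}$, $\int\|F'\|_{\mathcal H}^2$ and $\sup|\mu|$ are bounded over $\mathcal P$.

The function $V_t(u^p)$ is nondecreasing in $t$ and nonincreasing in $u$. On each line of slope $-1$ it has at most countably many jumps, and continuity along that line implies joint continuity. It is therefore continuous almost everywhere as a map into $[0,\infty]$.

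**Lemma 1.** *For $\delta,\lambda>0$, with $0/0=0$,*
$$V_t(\delta)=\sup_{f\in\mathcal H}\frac{(|\ell(f)|-\delta\|f\|_{\mathcal H})_+^2}{Q_t(f)}=\lambda\sup_{f\in\mathcal H}\Big\{\frac{\ell(f)^2}{1+\lambda Q_t(f)}-\delta^2\|f\|_{\mathcal H}^2\Big\}.$$

*Proof.* Consider the functionals $f\mapsto\nu(wf)+\langle g,f\rangle_{\mathcal H}$, where $w$ vanishes on $\{C<t\}$, $\|w\|_v^2\le s$ and $\|g\|_{\mathcal H}\le\delta$. They form a weakly compact convex set with support function $\{sQ_t(f)\}^{1/2}+\delta\|f\|_{\mathcal H}$. By separation, this set contains $\ell$ exactly when the support function dominates $|\ell|$. This proves the first equality. For the second, maximize over scalar multiples of each $f$. ∎

**Lemma 2.** *Let $\eta$ be a finite measure on $[0,\infty)$ with a nonzero absolutely continuous part. Every polynomial $q=\sum_{k\le D}q_kz^k$, $D\ge1$, satisfies $\sum_kq_k^2\le e^{O(D)}\int q^2d\eta$.*

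*Proof.* The measure $\eta$ dominates a positive multiple of Lebesgue measure on some set $E\subset[0,z_0]$ of positive measure. On a subset $E'$ with $|E'|\ge|E|/2$, we have $q^2\lesssim\int q^2d\eta$. The Remez inequality gives $\sup_{[0,z_0]}|q|\le(4z_0/|E'|)^D\sup_{E'}|q|$. The coefficients of $q$ are at most $e^{O(D)}\sup_{[0,z_0]}|q|$. See Borwein and Erdélyi (1995) for both inequalities. ∎

### B | Proof of Theorem 1(b)

Let $\lambda_a=\inf_{I_a}\lambda_0$.

**Proposition 1.** *Under Assumptions 1 and 2, let $w_{aj}\in\mathcal W_a$ be nonrandom, finitely many of them nonzero, with $b(w_{aj})\le\delta_j$. Uniformly in $\kappa$, the weights and $\mathcal P$,*
$$\mathbb E\|\hat\mu-\mu\|_2^2\le\{1+o(1)\}\Big(R^2\kappa^2+\frac1n\sum_{a,j}\frac{\|w_{aj}\|_v^2}{\lambda_a}\Big)+n^{-1+o(1)}\Big(1+\max_{a,j}\|w_{aj}\|_v^2\Big).$$
*The same holds if each $r_a$ is replaced by a number $r_a\{1+O(n^{-1/2+o(1)})\}$.*

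*Proof.* Fix $a$ and omit it where convenient. For large $n$, $r_a$ is bounded above and below uniformly in $a$.

We use the following observation twice. Suppose $w\mapsto\rho_w$ is linear on $\mathcal W_a$, with values in random elements of $L^2(I_a)$, and $\mathbb E\|\rho_w\|_2^2\le A\|w\|_v^2$. Expand $w_j$ in an orthonormal basis of $\mathcal W_a$, whose dimension is at most $ML$. The Cauchy–Schwarz and Bessel inequalities give
$$\mathbb E\sum_j\langle\rho_{w_j},\phi_{aj}\rangle^2\le AML\max_j\|w_j\|_v^2.\tag{8}$$
This also holds with $\nu$ in place of $\mathbb E$.

*Decomposition.* Let a bar denote the $\lambda_0$-weighted average within each bin, and write $\Lambda_0(B)=\int_B\lambda_0$. Put
$$g_w(t)=\nu\{wF(t)\},\qquad \zeta_l=1(G_a)\{wY_l-\bar g_w(T_l)/r_a\}.$$
By (3), $\mathbb EN_B=nr_a\Lambda_0(B)$ and
$$\mathbb E\sum_{T_l\in B}\zeta_l=0,\qquad \mathbb E\sum_{T_l\in B}\zeta_l^2\le\Lambda_0(B)\|w\|_v^2.\tag{9}$$
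On $B$, define $\Delta_w=\{n\Lambda_0(B)\}^{-1}\sum_{i,l:T_{il}\in B}\zeta_{il}$. If $N_B>0$, then
$$\tilde\mu_{a,w}=g_w+\Delta_w+\rho_w,\qquad \rho_w=(\bar g_w-g_w)+\Big(\frac{\mathbb EN_B}{N_B}-1\Big)\Delta_w.$$

*Remainder.* Each $N_B$ is a sum of independent variables in $[0,L]$ and has mean of order $\sqrt n$. By the Chernoff bound, the event $\mathcal G$ that
$$|N_B/\mathbb EN_B-1|^2\le Ln^{-1/2}\log^2n\quad\text{for all bins of all blocks}$$
has probability at least $1-n^{-2}$ for large $n$. Clipping makes the contribution of its complement $O(n^{-1})$, and can only reduce the error on $\mathcal G$.

By (9), $\mathbb E\Delta_w(t)^2\lesssim Ln^{-1/2}\|w\|_v^2$. Also $\|\bar g_w-g_w\|_2^2\lesssim n^{-1}\|g_w'\|_2^2\lesssim n^{-1}\|w\|_v^2$. Thus (8) applies to $1(\mathcal G)\rho_w$ with $A=n^{-1+o(1)}$.

*Bias.* Let $F_{aj}=\int F\phi_{aj}\in\mathcal H$. Then
$$\langle g_{w_{aj}}-\mu,\phi_{aj}\rangle=\nu(w_{aj}F_{aj})-\ell(F_{aj}).$$
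Applying (4) coordinatewise in $\mathcal H$, the total squared bias is at most
$$\sum_{a,j}\delta_j^2\|F_{aj}\|_{\mathcal H}^2\le\kappa^2(R^2+R_0^2/\log^2n).$$

*Variance.* For $\phi=\phi_{aj}$, let $\psi=\int_B\phi/\Lambda_0(B)$ on each bin $B\subset I_a$, and $\psi=0$ elsewhere. Then
$$n\,\mathbb E\langle\Delta_w,\phi\rangle^2=\mathbb E\Big\{\sum_l\zeta_l\psi(T_l)\Big\}^2.$$
By (9), the diagonal terms total at most
$$\|w\|_v^2\sum_B\Big(\int_B\phi\Big)^2\Big/\Lambda_0(B)\le\|w\|_v^2/\lambda_a.$$
With $U(t)=\mu^*(t,Z)+X(t)$, the off-diagonal terms total
$$\mathbb E\Big[1(G_a)\frac{m(m-1)}{\Lambda_0(C)^2}\langle w\bar U-\bar g_w/r_a,\phi\rangle^2\Big]\lesssim LM\,\nu\big[1(G_a)\langle w\bar U-\bar g_w/r_a,\phi\rangle^2\big].$$
The moment bound in (2) gives $\nu[1(G_a)\|w\bar U-\bar g_w/r_a\|_2^2]\lesssim\|w\|_v^2$. By (8), the off-diagonal terms, summed over $j$, are at most $n^{o(1)}\max_j\|w_j\|_v^2$.

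Since $\Delta_w$ is centered, the bias and variance add. Include the remainder using $(x+y)^2\le(1+1/\log n)x^2+(1+\log n)y^2$, and sum over the $n^{o(1)}$ blocks. Perturbing $r_a$ multiplies the unclipped estimator on $I_a$ by $1+O(n^{-1/2+o(1)})$. The same inequality and the boundedness of $\mu$ absorb this change. ∎

Call a weight *simple* if it belongs to $\mathcal W_1$ for all large $n$.

**Lemma 3.** *Let Assumptions 1, 2 and 4($\gamma$) hold with $\gamma<1/p$, and let $\kappa\asymp n^{-p/(2p+1)}$. Suppose the numbers $s_{aj}^2$ satisfy:*

*(i) $s_{aj}^2\le K\delta_j^{-\gamma}1(\delta_j\le K)$;*

*(ii) for each simple $w$ and $\varepsilon>0$, and all large $n$, we have $s_{aj}^2\le\|w\|_v^2+\varepsilon$ whenever $w\in\mathcal W_a$ and $b(w)+\varepsilon\le\delta_j$.*

*Then $\limsup\kappa^{1/p}\sum_{a,j}s_{aj}^2/\lambda_a\le J/\pi$.*

*Proof.* The terms with $j\le p$ contribute $O\{M\kappa^{1/p}(\kappa/\log n)^{-\gamma}\}=o(1)$.

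Put $h=\pi M\kappa^{1/p}$. For $j>p$, let $H_n(t,u)=s_{aj}^2/\lambda_a$ on $I_a\times((j-1)h,jh]$, and let $H_n=0$ elsewhere. The remaining contribution is $\pi^{-1}\iint H_n$. On these rectangles $\delta_j\gtrsim u^p$, so (i) gives the integrable bound $H_n\lesssim u^{-p\gamma}1(u\le K')$.

Fix $t<1$ and $u>0$. The corresponding $\delta_j$ tends to $u^p$. Take a dyadic $t'\in(t,1]$ and $0<u'<u$. Simple weights vanishing on $\{C<t'\}$ are $\|\cdot\|_v$-dense among all finite-cost weights vanishing there. Since $b$ is continuous, (ii) yields
$$\limsup H_n(t,u)\le V_{t'}(u'^p)/\lambda_0(t).$$
Let $t'\downarrow t$ and $u'\uparrow u$ at continuity points of $V$, and apply the reverse Fatou lemma. ∎

To finish, note that $V_t(\delta)\le\delta^{-\gamma}$ for small $\delta$ and $V_t(\delta)=0$ for $\delta\ge b(0)$. Hence $J<\infty$. Lemma 1 with $f=1$ gives $J>0$.

For large $n$, every $w_\delta^\circ$ with $\delta\ge1/n$ belongs to every $\mathcal W_a$. The costs of the minimizers in (5) therefore satisfy (i), and they satisfy (ii) by minimality. The last term in Proposition 1 is $n^{-1+o(1)}\kappa^{-\gamma}=o(\kappa^2)$. The maximal risk is thus at most
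$$\{1+o(1)\}\Big\{R^2\kappa^2+\frac{J\kappa^{-1/p}}{\pi n}\Big\}.\tag{10}$$
At the stated $\kappa$, the second factor equals $\Pi(J)n^{-2p/(2p+1)}$. ∎

### C | Proof of Theorem 1(a)

*Choice of directions.* Fix $0<J'<J$. Almost everywhere continuity and Fatou's lemma give a finite grid of rectangles $(t_a,t_{a+1}]\times(u_b,u_{b+1}]$, with areas $\alpha_{ab}$, such that
$$\sum_{a,b}\alpha_{ab}V_{t_a}(u_{b+1}^p)/\lambda_a^+>J',\qquad \lambda_a^+=\max_{[t_a,t_{a+1}]}\lambda_0.$$
By Lemma 1 and Assumption 3, there are $f_{ab}\in\mathcal H_0$ for which
$$\mathcal B=\frac1\pi\sum_{a,b}\frac{\alpha_{ab}\,\ell(f_{ab})^2}{1+\lambda_a^+Q_{t_a}(f_{ab})},\qquad \mathcal E=\frac1\pi\sum_{a,b}\alpha_{ab}u_{b+1}^{2p}\|f_{ab}\|_{\mathcal H}^2$$
satisfy $\mathcal B\ge\mathcal E+J'/\pi$. In particular, $\mathcal E>0$.

*The prior.* The functions $\phi_j^{(p)}/\omega_j^p$, $j>p$, are orthonormal and have orthogonal $p$th derivatives of norm $\omega_j^p$. Their derivatives of orders $0,\dots,p-1$ vanish at both ends. Rescale them to each interval $(t_a,t_{a+1}]$ and extend them by zero. This gives an orthonormal family $\varphi_k$ in the Sobolev space, with frequencies $\omega_j/(t_{a+1}-t_a)$.

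Fix $\varepsilon\in(0,1)$ and put $\Omega=\{(1-\varepsilon)nR^2/\mathcal E\}^{1/(2p+1)}$. Set $f_k=f_{ab}$ if $\varphi_k$ belongs to interval $a$ and has frequency in $(\Omega u_b,\Omega u_{b+1}]$. There are $\{1+o(1)\}\Omega\alpha_{ab}/\pi$ such indices for each rectangle. Discard all other indices, and take
$$F(t)=n^{-1/2}\sum_k\xi_k\varphi_k(t)f_k.$$
The $\xi_k$ are independent, with a smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\varepsilon$. Let $X=0$, and let the errors be independent Gaussians with variance $\sigma_m^2=(1-\varepsilon)v(m)$.

Uniformly in $\xi$, the coefficient function of each $f_{ab}$ has $L^2$ norm tending to zero and a $p$th derivative bounded in $L^2$. By interpolation,
$$|\mu^*(t,z)|\le o(1)\sum_{a,b}|f_{ab}(z)|.\tag{11}$$
The last two constraints in (2) therefore hold for large $n$.

The quantity $\int\|F^{(p)}\|_{\mathcal H}^2$ is a sum of $O(\Omega)$ independent terms of size $O(1/\Omega)$, with mean at most $\{1-\varepsilon+o(1)\}R^2$. By Hoeffding's inequality, the first constraint fails with probability at most $e^{-\Omega/K}$. All means in the support of the prior are uniformly bounded, so estimators may be taken bounded too. This event then has a negligible effect on the Bayes risk.

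*Information.* One subject's score for $\xi_k$ is
$$n^{-1/2}\,\mathbb E\Big\{f_k(Z)\sum_l\varphi_k(T_l)e_l/\sigma_m^2\ \Big|\ W,T,Y\Big\}.$$
For $f=f_{ab}$, define
$$\iota_n(W)=\sup_{T,\,\xi,\,|x|=1}\mathbb E\big[\mathbb E\{f(Z)x^\top e/\sigma_m^2\mid W,T,Y\}^2\mid W,T\big].$$
Jensen's inequality gives $\iota_n\le\mathbb E(f^2\mid W)/\sigma_m^2$, which is bounded. We claim that
$$\limsup\iota_n(W)\le\mathbb E(f\mid W)^2/\sigma_m^2.\tag{12}$$

Fix $W$ and any sequence of $(T,\xi,x)$, and write $f=\mathbb E(f\mid W)+f_0$. The first summand contributes an $L^2$ norm of at most $|\mathbb E(f\mid W)|/\sigma_m$. Let $u_n(z)=(\mu^*(T_l,z))_{l\le m}$, and let $\varrho$ be the density of $e$. For the second summand,
$$\mathbb E(f_0\,x^\top e\mid W,T,Y=y)=\frac{\int f_0(z)\,x^\top\{y-u_n(z)\}\varrho\{y-u_n(z)\}\,d\mathbb P(z\mid W)}{\int\varrho\{y-u_n(z)\}\,d\mathbb P(z\mid W)}.$$
By (11), $\mathbb E(f_0\mid W)=0$ and dominated convergence, this tends to zero locally uniformly in $y$. The laws of $Y$ are tight, so it tends to zero in probability. Its square is uniformly integrable, because $f_0(Z)x^\top e$ has a fixed square integrable law. It therefore tends to zero in $L^2$, proving (12).

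By (3) and (12), the information about $\xi_k$ in the whole sample is at most
$$\mathbb E\Big\{\iota_n(W)\sum_l\varphi_k(T_l)^2\Big\}\le\lambda_a^+\nu\{1(C\ge t_a)\iota_n\}\le\frac{\lambda_a^+Q_{t_a}(f_{ab})}{1-\varepsilon}+o(1),$$
uniformly in $k$ and $\xi$.

*Conclusion.* The van Trees inequality bounds a Bayes squared error below by the reciprocal of the prior information plus the average data information (Gill and Levit, 1995). Apply it to each $\xi_k$, conditionally on the others. Since $\langle\mu,\varphi_k\rangle=n^{-1/2}\xi_k\ell(f_k)$, Bessel's inequality gives
$$\mathcal R_n\ge\{1-\varepsilon-o(1)\}\,\Omega\mathcal B/n.$$
Letting $\varepsilon\downarrow0$,
$$\liminf n^{2p/(2p+1)}\mathcal R_n\ge R^{2/(2p+1)}\mathcal E^{-1/(2p+1)}(\mathcal E+J'/\pi)\ge\Pi(J').$$
The last step is the arithmetic–geometric mean inequality. Let $J'\uparrow J$. ∎

### D | Proof of Theorem 2

**Step 1: weights of moderate cost.** Put $\Lambda=\Lambda_0(1)$ and $\eta(dz)=ze^{-\Lambda z}\mathbb P(Z\in dz,C=1)$. Given a polynomial $q$ of degree at most $D$, set $w(k+1,1)=k!\,q_k/\Lambda^k$ for $k\le D$, and $w=0$ elsewhere. The Poisson probabilities give
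$$\nu(wf)=\int qf\,d\eta,\qquad \|w\|_v^2=\sum_{k\le D}v(k+1)\,q_k^2\,k!\,\Lambda^{-k}\int z^kd\eta.$$
Choose $q$ to solve
$$\int qz^k\,d\eta=\mathbb EZ^k,\qquad 0\le k\le D.$$

In case (a), take $D=d$. The support condition makes the system nonsingular, and the resulting fixed weight has $b(w)=0$. We may take $\gamma=1/(2p)$.

In case (b), $\mathbb EZ^k\le K^k(k!)^\alpha$, with $\alpha=0$ for bounded $Z$ and $\alpha=1$ otherwise. By Lemma 2, the least eigenvalue of the system is at least $e^{-O(D)}$. Hence $\max_k|q_k|\le e^{O(D)}(D!)^\alpha$, and
$$\|w\|_v^2\le e^{O(D)}(D!)^{1+3\alpha},\qquad \sum_sv(s)w(s,1)^2\le e^{O(D)}(D!)^{2+2\alpha}.$$
Using $(k+l+1)!\le K^{k+D}k!\,D!$ for $l\le D$, we also have
$$b(w)\le\sum_{k>D}(k!)^{-\beta}\Big(\mathbb EZ^k+\sum_{l\le D}|q_l|\,\mathbb EZ^{k+l+1}\Big)\le e^{O(D)}(D!)^{3\alpha-\beta}.$$
Take the least $D$ that makes the last bound at most $\delta$. Then $D=o\{\log(1/\delta)\}$ and $D!=\delta^{-1/(\beta-3\alpha)+o(1)}$. Assumption 4($\gamma$) follows for every $\gamma>(1+3\alpha)/(\beta-3\alpha)$. This step needs only $\beta>3\alpha$ and does not use $\tau$.

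Assumption 5 permits a choice $\gamma<1/p$. In both cases, for small $\delta$,
$$\sum_sv(s)\,w_\delta^\circ(s,1)^2\le\delta^{-2\gamma}.\tag{13}$$

**Step 2: accuracy of the pilot.** Given $(Z,C)$, the counts $N$ and $m-N$ are independent Poisson variables, and $N$ has mean $Z$. As in Robbins (1956), shifting the Poisson index gives
$$\mathbb E\{(N)_{k+1}1(m=s+k)\mid Z,C\}=Z^{k+1}\mathbb P(m=s-1\mid Z,C).$$
Thus $\mathbb EA_S=(c_k\nu(1_SZ^k))_k$ and $\mathbb EA_0=(c_k\mathbb EZ^k)_k$. This proves the formula for $b$ in Section 2.3.

For $a\ge1$, we have $\sum_kx^k/(k!)^a\le\exp(ax^{1/a})$. In case (b), it follows that $|A_0|^2\le\exp(2\beta N^{1/\beta})$, which is integrable because $\beta>1$ and $N$ has an exponential moment. In case (a), $\mathbb E|A_0|^2<\infty$ follows from the moment condition.

Bounding one factor $(N)_{k+1}$ by $(L+k)^{k+1}$ gives
$$\mathbb E|A_S|^2\le\nu\{1_S\Psi(Z)\},\qquad \Psi(z)=\sum_kc_k^2(L+k)^{k+1}z^k.$$
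Since $(L+k)^{k+1}\lesssim K^k(L^{k+1}+k!)$, the same series inequality yields
$$\Psi(z)\le\exp\{K(L+z)^{1/\beta}\}.$$
In case (a) this holds with $\beta=2$.

For $z\le4L$, the bound is $n^{o(1)}$. For $z>4L$, we have $\mathbb P(m\le L\mid Z=z,C)\le2^Le^{-z/2}\le e^{-z/4}$. That region therefore contributes at most $\sup_{z>4L}z\Psi(z)e^{-z/4}\le1/n$ for large $n$. Consequently,
$$\mathbb E|A_S|^2\le n^{o(1)}\{\nu(S)+1/n\}.$$

There are $n^{o(1)}$ cells. With probability at least $1-n^{-2}$, simultaneously over the cells,
$$|\hat A_S-\mathbb EA_S|^2\le n^{-1+o(1)}\{\nu(S)+1/n\},\qquad |\hat A_0-\mathbb EA_0|^2\le n^{-1+o(1)}.$$
These bounds imply $\hat r_a/r_a=1+O(n^{-1/2+o(1)})$. By Hoeffding's inequality and uniform continuity of $\lambda_0$, we may also require $\hat\lambda_a/\lambda_a\to1$ uniformly in $a$. The complementary event is negligible because of clipping.

On the good event, $\hat\nu_S+\varepsilon_n^2=\{1+o(1)\}\{\nu(S)+\varepsilon_n^2\}$ uniformly in $S$. Cauchy–Schwarz then gives, uniformly over $w\in\mathcal W_1$,
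$$\hat s(w)^2=\{1+o(1)\}\Big(\|w\|_v^2+\varepsilon_n^2\sum_Sv_Sw_S^2\Big),\qquad b(w)\le\hat b(w)\le b(w)+2\varepsilon_n\{1+\hat s(w)\}.\tag{14}$$

**Step 3: risk.** Condition on a pilot sample in the good event. Every tolerance under consideration is at least $n^{-p/(2p+1)-o(1)}$. The choice of $\chi$ ensures that $\varepsilon_n^2\delta_j^{-\gamma-2}\to0$ uniformly.

Take $\delta=\min(\delta_j/2,\delta_0)$ for a small fixed $\delta_0$. By (13) and (14), $\hat s(w_\delta^\circ)^2\lesssim\delta^{-\gamma}$ and $\hat b(w_\delta^\circ)\le\delta_j$. Hence every program is feasible, and its solution has $b(w_{aj})\le\delta_j$. The solution is zero when $\delta_j\ge b(0)+1$. Thus $s_{aj}=\hat s(w_{aj})$ satisfies condition (i) of Lemma 3.

For each fixed simple $w$, (14) gives $\hat s(w)\to\|w\|_v$ and $\hat b(w)\to b(w)$. This verifies condition (ii).

Apply Lemma 3 at the grid point nearest to the $\kappa$ of Theorem 1(b). As in (10), the minimum of (7) is at most $\{\Pi(J)+o(1)\}n^{-2p/(2p+1)}$. By (14) and Proposition 1, applied to the remaining $n-n_0\sim n$ subjects, the conditional risk is at most $1+o(1)$ times this minimum, plus
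$$n^{-1+o(1)}n^{p\gamma/(2p+1)}=o(n^{-2p/(2p+1)}).$$
This proves the upper bound. The last assertion follows from Theorem 1(a). ∎

### E | Proof of Theorem 3

Assumptions 2 and 3 hold for the stated spaces, since $\nu(f^2)=\mathbb E(Zf^2)$.

**Upper bounds.** In part (a), Step 1 of Section D gives Assumption 4($\gamma$) for every $\gamma>1/\beta$. Hence $V_t(\delta)\le\delta^{-1/\beta+o(1)}$, and the case $\beta>p$ follows from Theorem 1.

If $\beta\le p$, then $p\gamma>1$. The weights (5) satisfy $\sum_{a,j}\|w_{aj}\|_v^2\le n^{o(1)}\kappa^{-\gamma}$. Apply Proposition 1 with $\kappa=n^{-1/(2+\gamma)}$, and let $\gamma\downarrow1/\beta$.

**A nearly invisible direction.** Choose $z_0$ so that the absolutely continuous part of the law of $Z$ charges $[0,z_0]$. In part (a), also require $Z\le z_0$. Put $\Lambda=\Lambda_0(1)$ and
$$\eta(dz)=ze^{-\Lambda z}1(z\le z_0)\,\mathbb P(Z\in dz).$$
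Let $f$ be the orthonormal polynomial of degree $D$ for $\eta$. In part (b), set $f$ to zero beyond $z_0$ and write $\beta=0$. Lemma 2 gives
$$\sup_{[0,z_0]}|f|\le e^{O(D)},\qquad \|f\|_{\mathcal H}\le e^{O(D)}(D!)^\beta.$$

Let $\pi_k(x)=e^{-x}x^k/k!$. Independence of $C$ and $Z$ gives $vQ_0(f)=\mathbb E\,H\{\Lambda_0(C)\}$, where
$$H(x)=\sum_{k\ge0}\frac{[\mathbb E\{Zf(Z)\pi_k(xZ)\}]^2}{\mathbb E\{Z\pi_k(xZ)\}}.$$
Under the size-biased law of $Z$, $H(x)/\mathbb EZ$ is the second moment of the conditional mean of $f$ given a Poisson count with mean $xZ$. A smaller $x$ is obtained by thinning, so Jensen's inequality shows that $H$ is nondecreasing.

In $H(\Lambda)$, the terms with $k<D$ vanish by orthogonality. By Cauchy–Schwarz, each remaining term is at most $(\Lambda z_0)^k/k!$. Therefore
$$Q_t(f)\le Q_0(f)\le e^{O(D)}/D!.\tag{15}$$

Next, write $\ell(f)=\sum_{k\ge0}\mathbb E\{f\pi_k(\Lambda Z)\}$. The terms with $1\le k\le D$ vanish, and those with $k>D$ total at most $e^{O(D)}/D!$ in absolute value. On $[0,z_0]$, $f(z)-f(0)$ is $z$ times a polynomial of degree less than $D$. Orthogonality thus gives
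$$f(0)\,\mathbb E(fe^{-\Lambda Z})=\mathbb E(f^2e^{-\Lambda Z})\ge1/z_0.$$
For large $D$, it follows that
$$|\ell(f)|\ge e^{-O(D)}.\tag{16}$$

Put $\delta^{(D)}=e^{-KD}(D!)^{-\beta}$ with $K$ large. Lemma 1, (15) and (16) give $V_t(\delta^{(D)})\ge e^{-O(D)}D!$, uniformly in $t$. By monotonicity, $V_t(\delta)\ge\delta^{-1/\beta+o(1)}$ in part (a). Also,
$$J\gtrsim(\delta^{(D)})^{1/p}\,V_0(\delta^{(D)})\ge e^{-O(D)}(D!)^{1-\beta/p}.$$
Hence $J=\infty$ whenever $\beta<p$, including in part (b).

**Lower bounds for the risk.** Let $g=e^{-KD}(D!)^{-\beta}f$, with $K$ large enough that $\|g\|_{\mathcal H}\le R_0$ and $|g(Z)|\le\sqrt v$. Compare the time-constant conditional means $\mu^*=0$ and $\mu^*=g$.

Under each, let all outcomes of a subject equal $\sqrt v\,\xi$, where $\xi=\pm1$ is independent of $T$ given $(Z,W)$ and has conditional mean $\mu^*/\sqrt v$. Both laws belong to $\mathcal P$, with $X=\sqrt v\,\xi-\mu^*$ and no measurement error. The chi-square divergence for one subject is
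$$v^{-1}\mathbb E\{1(m\ge1)\mathbb E(g\mid W)^2\}\le\Lambda Q_0(g)\le e^{O(D)}(D!)^{-1-2\beta}.$$
Choose the least $D$ that makes the last bound at most $1/n$. Then $D!=n^{1/(1+2\beta)+o(1)}$, and the divergence between the two samples is bounded. Le Cam's two-point bound and (16) give
$$\mathcal R_n\gtrsim\ell(g)^2\ge n^{-2\beta/(2\beta+1)-o(1)}.$$
This completes both parts. ∎
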